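# Fusion by Counting Votes: The Optimal Error of N Independently Trained Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $N$ learners receives its own $m$ noiseless random examples of a concept from a class of VC dimension at most $d$. A fuser sees only the $N$ predicted labels of a test point, and compares the number of positive votes with a threshold. This is the closed fusion rule of Rao, Oblow, Glover and Liepins, and majority voting is a special case. We determine how accurate such a system can be when both the learners and the threshold are designed optimally. For all $d\ge5$, $m$ and $N$, the expected error in the worst case over classes, targets and distributions is, up to absolute constant factors,
$$\min\left\{1,\ \frac{d^2}{m\,\min\{m,\ d+\ln N\}}\right\}.$$
Thus voting gains at most a constant factor until $N$ is exponential in $d$. The error then falls like $1/\ln N$, and it stops falling at order $(d/m)^2$. The upper bound uses simple majority, but its learners are individually inaccurate. This is necessary: if the learners always have average expected error at most $1/10$, the worst-case error of the vote is $\Omega(\min\{1,d/m\})$ for every $N$.

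**Keywords and Phrases:** N-learners problem, closed fusion, majority vote, VC dimension, minimax lower bound.

## 1. INTRODUCTION

Suppose that several laboratories study the same phenomenon and cannot share their records. When a new case arrives, each laboratory gives a verdict and the verdicts are counted. Pooling the records of $N$ laboratories would divide the worst-case error by about $N$. We ask how much of this gain survives when only the count is available.

Rao, Oblow, Glover and Liepins [12] call the first arrangement *open fusion*. The second is an instance of their *closed fusion*. Their closed fusers have the form $\sum_i y_i\ge rN$, where $y_i\in\{0,1\}$ is the output of the $i$th learner. They study when such a fuser improves the *confidence* of the learners at a fixed precision, and Rao and Oblow [11] continue the analysis of these rules. Our subject is the best *precision* that the rules allow. For learners with $m$ independent noiseless examples each, and VC dimension at most $d$, put
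$$\epsilon^*(d,m,N)=\min\left\{1,\ \frac{d^2}{m\,\min\{m,\ d+\ln N\}}\right\}.\tag{1.1}$$
We distinguish two cases.

(a) **Accurate learners.** If the learners must have average expected error at most $1/10$ on every problem, then no number of them improves on the worst-case order $\min\{1,d/m\}$ of a single learner (Theorem 1, for $d\ge3$).

(b) **Arbitrary learners.** For every class there are learners whose simple majority has expected error $O(\epsilon^*)$ (Theorem 2). For every $d\ge5$ there is one class on which, for all $m$ and $N$, any learners and any threshold have worst-case error $\Omega(\epsilon^*)$ (Theorem 3). This pair of bounds is our main result.

Majority votes are known to attain the optimal error of order $d/n$ from $n$ examples. Following Simon's nearly optimal vote [17], this was shown for overlapping subsamples by Hanneke [7] and Larsen [8]. For three independent voters it was shown by Aden-Ali et al. [1] in expectation and by Rawal and Zhivotovskiy [13] with high probability. For independent voters these results give $O(d/m)$, with no further gain from $N$. Predd, Kulkarni and Poor [10] show that the majority of randomized agents with one example each can be universally consistent in Euclidean space. That is a limit for each fixed distribution, whereas (1.1) is uniform over distributions. We know of no published bound with the dependence on $N$ in (1.1).

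Several earlier ideas enter the proofs. The recursion in Theorem 2 descends from Schapire [15] and from [7,17]. Gluch and Urbanke [6] learn from random counterexamples, and Salmon, Strelchuk and Gur [14] find such counterexamples by quantum search, using $\tilde O(d/\sqrt\epsilon)$ queries. Through the polynomial method [2], their result suggests our upper bound at the endpoint $N=2^{\Theta(m)}$, up to logarithms. Our Lemma 1 imitates quantum search with signed weights. Signed weights also yield a logarithmic gain in the unseen species problem [9].

The plan of Theorem 3, forcing a polynomial to grow layer by layer, comes from Beigel's bound for ODD-MAX-BIT [3]; see [16] for the corresponding trade-offs between degree and weight. Hiding linear structure from small samples follows Feldman and Ghazi [5]. To obtain the factor $d^2$, and to handle a vote that is right only on average, we track the expected *logarithm* of the margin.

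Section 2 gives the formulation. Section 3 treats accurate learners. Sections 4 and 5 prove the upper and lower bounds for arbitrary learners. Three analytic lemmas are in Appendix A.

## 2. VOTING PROBLEM

A concept is a function $c:X\to\{-1,+1\}$ from a known class $C$. We take $X$ countable to avoid questions of measurability. An example is a pair $(x,c(x))$, with $x$ drawn from an unknown distribution $P$. The error of a hypothesis $h$ is $\mathrm{err}(h)=P\{x:h(x)\ne c(x)\}$.

A *learner* is any map, possibly randomized, from sequences of $m$ labelled points to hypotheses. Its output need not lie in $C$, and its running time is unrestricted. A *threshold system* consists of learners $L_1,\dots,L_N$ and a function $r:X\to\{0,\dots,N+1\}$. The learners receive independent $m$-samples and return $h_1,\dots,h_N$. The *composite hypothesis* is defined by
$$h_F(x)=+1\iff \#\{i:h_i(x)=+1\}\ge r(x).$$
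*Simple majority* is the case $r=\lfloor N/2\rfloor+1$.

In the lower bounds, the learners and $r$ may also depend on a shared random *seed*, independent of the data. Given the seed, the learners are independent. The model therefore includes the intersection, the union and the coin-flipping combination of one-sided learners in [12, Section 3].

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use two published facts about a class $C$ of VC dimension at most $d$, where $d\ge1$.

**Fact 1** [4]. *Let $0<\eta,\delta\le1/2$. With probability at least $1-\delta$, a sample of size $O(\eta^{-1}(d\ln(1/\eta)+\ln(1/\delta)))$ is such that every concept of $C$ consistent with it has error at most $\eta$.*

**Fact 2** [1]. *Fix a rule that maps each $n$-sample to a consistent concept of $C$. The majority of its outputs on three independent $n$-samples has expected error $O(d/n)$.*

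If the rule in Fact 2 errs at $x$ with probability $\pi(x)$, the majority errs there with probability at least $\pi(x)^2$. Hence
$$E_x\,\pi(x)^2=O(d/n).\tag{2.1}$$
By Jensen's inequality, (2.1) also holds for rules that use additional randomness independent of the sample.

## 3. ACCURATE LEARNERS

Call a system *accurate* if $\frac1N\sum_iE\,\mathrm{err}(h_i)\le1/10$ for every $P$ and every $c\in C$.

**Theorem 1.** *For every $d\ge3$ there is a class of VC dimension at most $d$ with the following property. For all $m$ and $N$, every accurate threshold system has $E\,\mathrm{err}(h_F)=\Omega(\min\{1,d/m\})$ for some $P$ and $c$.*

**Proof:** Let $k=\lfloor(d-1)/2\rfloor$. Take the functions on the positive integers that differ from a constant at no more than $k$ points. Their VC dimension is $2k+1$.

Let $U$ be uniform on $\{1,\dots,n\}$, with $n$ large, and put $\alpha=1/(20\max\{m,k\})$. Draw a uniform sign $\sigma$ and independent points $z_1,\dots,z_k\sim U$. Let $P$ put mass $\alpha$ on each $z_j$ and spread the rest according to $U$. Let $c$ equal $-\sigma$ on the $z_j$ and $\sigma$ elsewhere. Define $(P',c')$ in the same way from $z_2,\dots,z_k$ alone.

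Under $(P',c')$ the point $z_1$ is independent of the training, and $U$ has weight at least $19/20$. By accuracy, the expected fraction of learners voting $-\sigma$ at $z_1$ is at most $2/19+k/n$. The laws of one $m$-sample under $(P,c)$ and $(P',c')$ differ in total variation by at most $1/20+m/n$. So under $(P,c)$ this expected fraction is at most $1/6$ for large $n$. With probability at least $2/3$, therefore, a strict majority votes $\sigma$ at $z_1$.

For each value of $r(z_1)$, there is a sign that the fuser must output whenever a strict majority votes for it. Since $\sigma$ is independent of $r(z_1)$, it is such a sign with probability at least $1/2$. Thus $h_F$ errs at $z_1$ with probability at least $1/6$. The same holds for each $z_j$, so the expected error, averaged over the construction, is at least $k\alpha/6$. QED

The order is attained when $m$ is at least a large multiple of $d$: a majority has at most twice the average error of its voters, and Fact 2 supplies voters with error $O(d/m)$.

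## 4. FUSION BY SIGNED SAMPLING

A learner with $m$ examples seldom meets a region of mass much smaller than $1/m$. With signed weights it can nevertheless act, in expectation, as if it had met the region. The vote then estimates that expectation.

### 4.1 AMPLIFIED DRAWS

A *region* $G\subseteq X$ is assumed to be recognizable from labelled examples. The symbol $\bot$ means that no example is returned.

**Lemma 1.** *Let $k,b\ge1$ be integers. There is a randomized procedure, the $(k,b)$-draw from $G$, that reads $kb$ fresh examples and returns an outcome $o$ and a real weight $W$. The outcome is either $\bot$ or one of the examples read. For every bounded $f$,*
$$E[Wf(o)]=a\,E[f(x,c(x))\mid x\in G]+(1-a)f(\bot),\tag{4.1}$$
*where $a\in[0,1]$ depends only on $k$, $b$ and $P(G)$, and $a=0$ if $P(G)=0$. Moreover:*

*(i) $a\ge1/2$ if $P(G)k^2b\ge4$;*

*(ii) $|W|\le4^k$, and $W=1$ if $k=1$.*

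**Proof:** Divide the examples into $k$ blocks of size $b$. The number $J$ of blocks that meet $G$ is binomial with parameters $k$ and $z=1-(1-P(G))^b$. Write $z=\sin^2\alpha$ and set
$$a=1-\left(\frac{\sin(k+1)\alpha}{(k+1)\sin\alpha}\right)^2\in[0,1].$$
We have $a\ge1-1/((k+1)^2z)$ and $z\ge\frac12\min\{1,bP(G)\}$, which gives (i).

Square the identity
$$\frac{\sin(k+1)\alpha}{\sin\alpha}=\sum_i(-1)^i\binom{k+1}{2i+1}\cos^{k-2i}\alpha\,\sin^{2i}\alpha .$$
The absolute values of its coefficients sum to $2^k$. It follows that $a=\sum_jg_j\binom kjz^j(1-z)^{k-j}$ for numbers $g_j$, independent of $z$, with $g_0=0$ and $|1-g_j|\le4^k/(k+1)^2\le4^{k-1}$.

Toss a fair coin. On heads, return the first example in $G$ with weight $2g_J$; if $J=0$, return $\bot$ with weight $0$. On tails, return $\bot$ with weight $2(1-g_J)$. Given any positive value of $J$, the first example in $G$ has law $P(\cdot\mid G)$. Since $E\,g_J=a$, we obtain (4.1), and $|W|\le4^k$.

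For $k=1$ we have $a=z$. In that case we simply return the first example in $G$, or $\bot$ if there is none, with weight $1$. QED

The right side of (4.1) describes an ordinary random experiment, which we call the *ideal draw*. Consider a procedure that makes a fixed number of draws, choosing each region from the earlier outcomes. Let $W$ be the product of the weights. Applying (4.1) from the last draw back to the first gives
$$E[W f(\text{all outcomes})]=E_{\rm ideal}\,f(\text{all outcomes}).\tag{4.2}$$

### 4.2 A RECURSIVE LEARNER

For a list $H$ of concepts, let $\mathrm{maj}\,H$ be its majority vote.

**Lemma 2.** *There is an absolute constant $B\ge1$ with the following property. Let $\kappa,\beta\ge1$ be integers and let $S$ be a finite set of examples of $c$. There is a procedure, making a fixed number of draws, that returns a list $H$ of concepts of $C$, all consistent with $S$, such that:*

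*(i) it reads at most $4Bd\kappa\beta$ fresh examples;*

*(ii) the product of its weights satisfies $|W|\le16^{Bd\kappa}$;*

*(iii) with ideal draws, $\mathrm{err}(\mathrm{maj}\,H)\le256/(\kappa^2\beta)$ with probability at least $7/8$.*

**Proof:** For $s\ge0$ define
$$R_s=2^{s+3},\quad\theta_s=\tfrac14+2^{-s-2},\quad\rho_s=2^{s^2},\quad\mu_s=\frac{4\rho_s^3}{\kappa^2\beta},\quad\epsilon_s=R_s^2\mu_s,$$
$$k_s=\lceil\kappa/\rho_s\rceil,\qquad b_s=\lceil\beta/\rho_s\rceil,\qquad n_s=Kd\,2^{9s},$$
where $K$ is a large absolute integer. Note that $\theta_0=1/2$ and $\theta_s=\theta_{s+1}+1/R_s$. Let $s^*$ be the first $s$ with $\epsilon_s\ge1$. Let $G_s(H)$ be the region on which at least a fraction $\theta_s$ of the list $H$ errs.

The procedure $\mathrm{List}_{s^*}(S)$ returns one concept consistent with $S$. For $s<s^*$, the procedure $\mathrm{List}_s(S)$ performs the following steps for $i=1,\dots,R_s$:

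1. Let $H_i=\mathrm{List}_{s+1}(S)$.
2. Make $n_s$ draws of type $(k_s,b_s)$ from $G^i=G_{s+1}(H_i)$, and add the returned examples to $S$.

It returns the concatenation of the $H_i$, which have equal lengths. We run $\mathrm{List}_0(S)$.

*Cost.* Level $s$ handles $\Pi_s=R_0\cdots R_s=2^{(s+1)(s+6)/2}$ regions in all. Hence $\sum_s\Pi_sn_s/\rho_s\le Bd$ for an absolute $B\ge1$. For $s<s^*$ we have $\rho_s^3\le\kappa^2\beta$, so
$$\rho_sk_sb_s\le\kappa\beta/\rho_s+\kappa+\beta+\rho_s\le4\kappa\beta.$$
This gives (i). Only levels with $k_s\ge2$ contribute to the weight, and for these $\rho_sk_s\le2\kappa$. This gives (ii).

*Accuracy.* Put $\eta_s=\mu_s/(4\epsilon_{s+1})=2^{-8s-13}$. Call a region $G$ handled at level $s$ *served* if either $P(G)<\mu_s$, or every concept consistent with the examples drawn for $G$ errs on at most a fraction $\eta_s$ of $G$.

If $P(G)\ge\mu_s$, then each ideal draw returns an independent example from $G$ with probability at least $1/2$. We have $n_s=Kd\,2^{9s}$, while $\ln(1/\eta_s)$ and $\ln\Pi_s$ are $O((s+1)^2)$. So for large $K$, the Chernoff bound and Fact 1 show that, given the past, $G$ is unserved with probability at most $2^{-s-4}/\Pi_s$. All regions are therefore served with probability at least $7/8$.

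On this event we show by downward induction that each call at level $s$ returns a list $H$ with $P(G_s(H))\le\epsilon_s$. This is trivial at $s^*$. Let $s<s^*$ and $i<j$. If $P(G^i)\ge\mu_s$, then every member of $H_j$ errs on at most a fraction $\eta_s$ of $G^i$. Markov's inequality gives
$$P(G^i\cap G^j)\le\eta_sP(G^i)/\theta_{s+1}\le4\eta_s\epsilon_{s+1}=\mu_s.$$
The bound $P(G^i\cap G^j)\le\mu_s$ is immediate if $P(G^i)<\mu_s$. At a point lying in at most one $G^i$, the erring fraction of $H$ is less than $\theta_{s+1}+1/R_s=\theta_s$. Thus $P(G_s(H))\le R_s^2\mu_s=\epsilon_s$.

Finally, $\mathrm{maj}\,H$ errs only on $G_0(H)$, and $\epsilon_0=256/(\kappa^2\beta)$. QED

### 4.3 THE VOTE

**Theorem 2.** *For every class of VC dimension at most $d$, and all $d,m,N\ge1$, there are $N$ learners whose simple majority satisfies $E\,\mathrm{err}(h_F)=O(\epsilon^*(d,m,N))$ for every $P$ and every $c\in C$.*

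**Proof:** Let $\Lambda=\min\{m,\ln N\}$. If $\Lambda\le100Bd$, then $\epsilon^*=\Omega(\min\{1,d/m\})$. Let one learner attain this order by Fact 2. Let the others output constants chosen so that this learner decides the vote.

Otherwise put
$$\kappa=\left\lfloor\frac{\Lambda}{100Bd}\right\rfloor,\qquad\beta=\left\lfloor\frac m{12Bd\kappa}\right\rfloor,\qquad M=3\cdot16^{Bd\kappa}.$$
Then $\kappa,\beta\ge1$, $M\le N^{1/4}$ and $N/M\ge20$. Also
$$\epsilon_0=256/(\kappa^2\beta)=O(d^2/(m\Lambda))=O(\epsilon^*).$$

*The score.* A learner takes its first $\lceil m/2\rceil$ examples as $S$ and chooses a concept $g\in C$ consistent with $S$. It then runs Lemma 2, which needs at most $m/3$ further examples, and obtains $H$ and $W$. Its score is
$$\phi(x)=g(x)+W\big(\mathrm{maj}\,H(x)-g(x)\big)\in[-M,M].$$
Applying (4.2) conditionally on $S$ gives $E[W\mid S]=1$ and $E\,\phi(x)=E_{\rm ideal}\,\mathrm{maj}\,H(x)$.

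Let $e(x)$ be the ideal probability that $\mathrm{err}(\mathrm{maj}\,H)\le\epsilon_0$ and yet $\mathrm{maj}\,H$ errs at $x$. Then $E_xe(x)\le\epsilon_0$, so the set $X_0=\{x:e(x)>1/8\}$ has mass at most $8\epsilon_0$. By Lemma 2(iii),
$$c(x)\,E\,\phi(x)\ge1/2\qquad(x\notin X_0).\tag{4.3}$$

Call a learner *disturbed* at $x$ if $\phi(x)\ne c(x)$, and let $\pi(x)$ be the actual probability of this event. A learner is disturbed only if $g$ or $\mathrm{maj}\,H$ errs at $x$. So $\pi(x)$ is at most the error probability of $g$ at $x$, plus twice that of a uniformly chosen member of $H$. Both are consistent rules applied to $S$, with additional randomness independent of $S$. By (2.1), $E_x\pi(x)^2=O(d/m)$.

*The votes.* Learner $L_i$ computes its score $\phi_i$ and votes $+1$ at $x$ if and only if $\phi_i(x)\ge M(2i-1-N)/N$. If all scores equal the same number $z\in[-M,M]$, the sum $V$ of the votes is within $1$ of $Nz/M$. The scores are identically distributed, so by linearity $E\,V$ is within $1$ of $N\,E\,\phi(x)/M$.

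Fix $x\notin X_0$. If at most one learner is disturbed, then $c(x)V\ge N/M-3>0$ and the majority is right. Now condition on any values of the scores of two specified learners. By (4.3), the conditional mean of $c(x)V$ is at least $N/(2M)-5\ge N/(4M)$. By Hoeffding's inequality, the conditional probability that $c(x)V\le0$ is at most $\exp(-N/(32M^2))$. Summing over pairs of disturbed learners gives
$$Prob[h_F(x)\ne c(x)]\le N^2\pi(x)^2e^{-\sqrt N/32}.$$
Consequently
$$E\,\mathrm{err}(h_F)\le8\epsilon_0+O\!\left(N^2e^{-\sqrt N/32}\,\frac dm\right)=O(\epsilon^*),$$
because $N^2e^{-\sqrt N/32}=O(1/\ln N)$. QED

## 5. LIMITS OF FUSION BY THRESHOLD FUNCTIONS

### 5.1 THE CONCEPT CLASS

Let $\mathbb F$ be a finite field. For $v\in\mathbb F^\ell$, let $\mathrm{ord}(v)\in\{0,\dots,\ell\}$ be the number of its leading zeros. The domain consists of the pairs $(u,v)$ with $u\in\mathbb F^D\setminus\{0\}$ and $v\in\mathbb F^\ell$. An $\ell\times D$ matrix $a$, with rows $a_1,\dots,a_\ell$, defines the concept
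$$c_a(u,v)=(-1)^{\mathrm{ord}(v-au)}.$$
We call $\mathrm{ord}(v-au)$ the *depth* of the point.

**Lemma 3.** *For all $\mathbb F$ and $\ell$, this class has VC dimension less than $10D$. For $D=1$ its VC dimension is at most $5$.*

**Proof:** Fix $n$ points $z=(u_z,v_z)$ and put $\Sigma=\sum_{i\le D}\binom ni$. Given $a$, write $\Delta_z$ for the depth of $z$. Scan the points in order of decreasing depth, and greedily select a set $I$ whose vectors $u_y$ form a basis for the span of all the $u_z$. Then $u_z=\sum_{y\in I}\gamma_{zy}u_y$, and $\gamma_{zy}\ne0$ implies $\Delta_y\ge\Delta_z$.

Put $e_z=\mathrm{ord}(v_z-\sum_y\gamma_{zy}v_y)$. The numbers $\gamma_{zy}$ and $e_z$ depend only on $I$. The identity
$$v_z-\sum_y\gamma_{zy}v_y=(v_z-au_z)-\sum_y\gamma_{zy}(v_y-au_y)$$
shows that $e_z\ge\Delta_z$. Solved for $v_z-au_z$, it shows that $\Delta_z$ is at least the minimum of $e_z$ and those $\Delta_y$ with $\gamma_{zy}\ne0$. So $\Delta_z$ equals this minimum. With $\omega=-1/(D+2)$ we get
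$$c_a(z)=\mathrm{sign}\Big(\omega^{e_z}+\sum_{y:\gamma_{zy}\ne0}\omega^{\Delta_y}\Big).$$

For fixed $I$, the labelling is thus a sign pattern of $n$ affine functions of the at most $D$ real variables $\omega^{\Delta_y}$. There are at most $\Sigma$ such patterns, and at most $\Sigma$ choices of $I$. Shattering therefore requires $2^n\le\Sigma^2$. This fails for $n=10D$, since $\Sigma^2\le(10e)^{2D}<2^{10D}$. It also fails for $D=1$ and $n=6$. QED

For $d\ge5$ set
$$k=\max\{1,\lfloor d/20\rfloor\}\ge d/40,\qquad D=2k-1.$$
Let $C_d$ be the union of these classes over all $\mathbb F$ and $\ell$, placed on disjoint domains, with each concept equal to $+1$ outside its own domain. A shattered set admits the labelling by $-1$ everywhere, so it lies in one domain. Hence $C_d$ has VC dimension at most $d$.

### 5.2 GROWTH OF THE MARGIN

The expected vote at a point is a polynomial in the distribution. We add deeper layers of points in two ways, which give the test point opposite labels but look alike on fewer than $k$ new examples. A polynomial that separates the two must grow. It cannot keep growing, because there are only $N$ votes.

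**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $d\ge5$, all $m,N\ge1$ and every threshold system, there are $P$ and $c\in C_d$ with*
$$Prob\big[\mathrm{err}(h_F)>c_0\,\epsilon^*(d,m,N)\big]>10^{-3}.$$
*In particular, $E\,\mathrm{err}(h_F)=\Omega(\epsilon^*(d,m,N))$.*

**Proof:** Learners may ignore examples, and $\epsilon^*(d,d,N)=1$. So we may assume $m\ge d$. Put $\delta=10^{-3}$ and
$$n=\min\{m,\ k+\lceil\log_2N\rceil+15\},\quad T=\frac n{16m},\quad\eta=\Big(\frac k{1000\,n}\Big)^2,\quad\tau=\eta T.$$
Then $k\le n$ and $\tau=\Omega(\epsilon^*)$. Suppose, for a contradiction, that
$$Prob[\mathrm{err}(h_F)>\delta\tau/10]\le\delta\quad\text{for all }P\text{ and all }c\in C_d.\tag{5.1}$$
We work in one domain, with $\ell\ge400\ln(12N)+2$ and with $|\mathbb F|$ sufficiently large in terms of $m$ and $N$.

**Step 1: Layers and margins.** Given $a$, let $Q_j$ be the following law on labelled points. The vector $u$ is uniform and nonzero. For $i\le j$ we set $v_i=a_i\cdot u$, and the other $v_i$ are independent and uniform. The label is $(-1)^j$. This law depends only on $a_1,\dots,a_j$, and its label differs from $c_a$ with probability at most $1/|\mathbb F|$.

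A *state* is a pair $(j,\lambda)$, where $\lambda$ is a probability vector on $\{0,\dots,j\}$ with $\lambda_j\ge\tau/10$. Write $Q_\lambda=\sum_i\lambda_iQ_i$.

Fix the seed, a point $x$ and a law $Q$ on labelled points. Let $Z$ be the number of positive votes at $x$ when all learners are trained on $Q$. Define the *margin*
$$p(Q,x)=8\big(E\,Z-r(x)+\tfrac12\big)=\int f\,dQ^{\otimes m}.$$
Here $f$ depends only on the seed and $x$, may be taken symmetric, and satisfies $|f|\le12N$.

Let $y$ be a sign. If $y\,p(Q,x)<2$, then the fuser outputs $-y$ with probability at least $1/20$. Indeed, for $y=+1$ we have $E\,Z<r(x)-\frac14$, for $y=-1$ we have $E\,Z>r(x)-\frac34$, and Lemma A.1 applies in both cases.

Consider a state $(j,\lambda)$, train on $Q_\lambda$, and draw $x$ from $Q_j$. Apply (5.1) to $c_a$ and the marginal of $Q_\lambda$. It shows that $h_F(x)\ne(-1)^j$ with probability at most
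$$\delta+\frac{\delta\tau}{10\lambda_j}+\frac{Nm+1}{|\mathbb F|}\le3\delta.$$
Taking the seed, a uniform $a$ and $x\sim Q_j$ at random, we conclude that
$$Prob\big[(-1)^jp(Q_\lambda,x)<2\big]\le60\delta.\tag{5.2}$$

Let $\psi(z)=\ln\max\{1,|z|\}$, a $1$-Lipschitz function. Over the same randomness define
$$\Phi(j,\lambda)=E\,\psi(p(Q_\lambda,x))\in[0,\ln(12N)].$$
We shall prove the following claim.

> For every state $(j,\lambda)$ with $j+2\le\ell$, there is a state $(j',\lambda')$ with $j'\le j+2$ and $\Phi(j',\lambda')\ge\Phi(j,\lambda)+1/200$.

Starting from $j=0$, we can apply the claim $\lfloor200\ln(12N)\rfloor+1$ times. This contradicts the upper bound on $\Phi$ and proves the theorem.

**Step 2: Two continuations.** Draw the seed, the rows $a_1,\dots,a_j$ and a point $x=(u,v)$ from $Q_j$. Then draw $a_{j+1}$ and $a_{j+2}$ independently and uniformly subject to $a_i\cdot u=v_i$. For each $b\in\{1,2\}$, the rows $a_1,\dots,a_{j+b}$ are then uniform, and given these rows $x$ is distributed as a point from $Q_{j+b}$. Put
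$$Q^{(b)}=\tfrac12(Q_{j+b-1}+Q_{j+b}),\qquad p_b(t)=p\big((1-t)Q_\lambda+tQ^{(b)},\,x\big).$$
For $t\in[\tau/5,T]$, this mixture defines a state $(j+b,\lambda^{b,t})$, and
$$\Phi(j+b,\lambda^{b,t})=E\,\psi(p_b(t)).$$
Both $p_b$ are polynomials of degree at most $m$. They have the common value $A=p(Q_\lambda,x)$ at $t=0$. The coefficient of $t^i$ in $p_b$ is
$$p_{b,i}=\binom mi\int f\,d\big[(Q^{(b)}-Q_\lambda)^{\otimes i}\otimes Q_\lambda^{\otimes(m-i)}\big],\qquad|p_{b,i}|\le12N\frac{(2m)^i}{i!}.\tag{5.3}$$

**Step 3: The first $k$ coefficients nearly agree.** Condition on the seed, on $a_1,\dots,a_j$ and on $x$, and let $i<k$. Expanding (5.3) gives $p_{b,i}=\int f_i\,d(Q^{(b)})^{\otimes i}$. The function $f_i$ is fixed by the conditioning, does not depend on $b$, and is bounded by $12N(2m)^i$.

Let $Q^*$ be $Q_j$ with its label replaced by a fair random sign. Take $2i$ draws from $Q^{(b)}$ and average over $a_{j+1}$ and $a_{j+2}$. Their vectors $u_1,\dots,u_{2i}$, together with $u$, number at most $D$. So they are linearly independent except with probability at most $2/|\mathbb F|$. When they are independent, the values $a_{j+1}\cdot u_s$ and $a_{j+2}\cdot u_s$ are independent and uniform. Hence the averaged law of the $2i$ draws is within $2/|\mathbb F|$ of $(Q^*)^{\otimes2i}$ in total variation.

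Let $p_i^*=\int f_i\,d(Q^*)^{\otimes i}$. Integrating $(f_i-p_i^*)\otimes(f_i-p_i^*)$ against the two laws yields
$$E(p_{b,i}-p_i^*)^2\le16\|f_i\|_\infty^2/|\mathbb F|.$$
For large $|\mathbb F|$ we therefore have $E\sum_{i<k}|p_{1,i}-p_{2,i}|\le\delta/2$, uniformly over states.

Let $q_1$ be $p_1$ truncated at degree $n$. Let $q_2$ be $p_2$ truncated at degree $n$, with its first $k$ coefficients replaced by those of $p_1$. If $n=m$, truncation changes nothing. Otherwise, by (5.3), it changes each polynomial on $[0,T]$ by at most
$$12N\sum_{i>n}\frac{(n/8)^i}{i!}\le12N\,2^{-n}\le\delta/2.$$
Thus $q_1(0)=q_2(0)=A$, the power $t^k$ divides $q_1-q_2$, and
$$\xi=\max_b\max_{0\le t\le T}|p_b(t)-q_b(t)|\quad\text{satisfies}\quad E\,\xi\le\delta.$$

**Step 4: Growth.** Let $\mathcal G$ be the event that all of the following hold:

- $|A|\ge1$;
- $\xi\le1$;
- on more than half of the interval $[\tau/4,\tau/2]$, we have $(-1)^{j+b}p_b(t)\ge2$ for both $b$.

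By (5.2) and Markov's inequality, these conditions fail with probabilities at most $60\delta$, $\delta$ and $240\delta$. So $Prob[\mathcal G]\ge1/2$.

On $\mathcal G$, the polynomials $q_1$ and $q_2$ have opposite signs on more than half of $[\tau/4,\tau/2]$. Lemma A.3 gives $\Gamma(q_1)+\Gamma(q_2)\ge k/9$, where $\Gamma\ge0$ is defined in Appendix A.

Now choose $b$ uniformly, and choose $t\in[\tau/5,T]$ from the distribution of Lemma A.2, independently of everything else. That lemma gives
$$E_{b,t}\,\psi(q_b(t))\ge\psi(A)-3n\sqrt\eta+\frac k{36}\,\mathbf 1_{\mathcal G}$$
whenever $|A|\ge1$. If $|A|<1$, the same inequality holds because $\psi\ge0=\psi(A)$ and $\mathcal G$ fails. Taking expectations and returning from $q_b$ to $p_b$, we obtain
$$E_{b,t}\,\Phi(j+b,\lambda^{b,t})\ge\Phi(j,\lambda)-\frac{3k}{1000}+\frac k{72}-\delta\ge\Phi(j,\lambda)+\frac1{200}.$$
Some pair $(b,t)$ attains at least the average. This proves the claim. QED

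**Example 5.1.** *The price of a gain by voting:*

Let $d\ge5$, and suppose that we want worst-case expected error $d/(\gamma m)$, where $\gamma$ lies between a large constant and a small multiple of $m/d$. An open fuser can pool the samples, so $O(\gamma)$ learners suffice by Fact 2. By Theorems 2 and 3, the least number of learners for a threshold fuser is $e^{\Theta(d\gamma)}$. Once $\gamma$ exceeds a large multiple of $m/d$, no number suffices.

## 6. CONCLUSIONS

For noiseless examples and $d\ge5$, we have determined, up to constants, the best worst-case precision of the threshold fusers of [12]. When $m\ge d$, an optimally designed vote of $N$ learners is as good as one learner holding about $m\min\{m,d+\ln N\}/d$ examples. Any gain beyond a constant factor requires learners that are not themselves accurate.

Our lower bounds concern votes of equal weight. They do not cover the unequal weights that [12] asks about at the end of its Section 6, or general Boolean fusers. We have not optimized the constants, and we leave the cases $d\le4$ of the main lower bound undetermined.

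## APPENDIX A

**Lemma A.1.** *If $Z$ is a sum of independent $\{0,1\}$-valued variables, then each of the events $Z>EZ-\frac14$ and $Z<EZ+\frac14$ has probability at least $1/20$.*

**Proof:** Let $Y=\pm(Z-EZ)$ and $\sigma^2=EY^2$. If $\sigma^2\le1/2$, Cantelli's inequality gives $Prob[Y\le-\frac14]\le8/9$. Otherwise $EY^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality then gives $(E|Y|)^2\ge\sigma^6/EY^4\ge\sigma^2/5$. Since $EY^+=E|Y|/2$, the Cauchy–Schwarz inequality yields $Prob[Y>0]\ge(EY^+)^2/\sigma^2\ge1/20$. QED

Fix $\tau>0$. A polynomial $q$ with $q(0)\ne0$ factors over the complex numbers as $q(t)=q(0)\prod_i(1-w_it/\tau)$. Define
$$\Gamma(q)=\sum_i\ln(1+|w_i|).$$

**Lemma A.2.** *Let $0<\eta\le1$. There is a distribution on $[\tau/5,\tau/\eta]$ such that every polynomial $q$ of degree at most $n$ with $q(0)\ne0$ satisfies*
$$E_t\ln|q(t)|\ge\ln|q(0)|+\tfrac12\Gamma(q)-3n\sqrt\eta.$$

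**Proof:** Let $\alpha$ have density $(1+\cos\alpha)/(2\pi)$ on $[-\pi,\pi]$. Put $s=2-2\cos\alpha$, which has the Marchenko–Pastur law on $[0,4]$, and let $t=\tau/(s+\eta)$.

For complex $w$, define $U(w)=1+E\ln|s-w|$. Write $w=2-\zeta-1/\zeta$ with $0<|\zeta|\le1$. Then $s-w=(1-\zeta e^{i\alpha})(1-\zeta e^{-i\alpha})/\zeta$, so in $L^2$
$$\ln|s-w|=-\ln|\zeta|-2\sum_{j\ge1}\frac{\mathrm{Re}\,\zeta^j}{j}\cos j\alpha.$$
We have $E\cos\alpha=1/2$ and $E\cos j\alpha=0$ for $j\ge2$. Hence $U(w)=h-\ln|\zeta|$, where $h=1-\mathrm{Re}\,\zeta\ge0$.

Next, $|w|=|1-\zeta|^2/|\zeta|\le2h/|\zeta|$. It follows that
$$\ln(1+|w|)\le\ln(1+2h)-\ln|\zeta|\le2U(w).$$
For $w=-\eta$ we have $\zeta=e^{-y}$ with $2\sinh(y/2)=\sqrt\eta$, so $U(-\eta)\le2y\le2\sqrt\eta$. Therefore
$$E\ln|1-wt/\tau|=U(w-\eta)-U(-\eta)\ge\tfrac12\ln(1+|w|)-\tfrac\eta2-2\sqrt\eta.$$
Summing over the factors of $q$ completes the proof. QED

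**Lemma A.3.** *Let $q_1,q_2$ be real polynomials with $q_1(0)=q_2(0)=A\ne0$, and suppose that $t^k$ divides $q_1-q_2$. If $q_1q_2\le0$ on more than half of $[\tau/4,\tau/2]$, then $\Gamma(q_1)+\Gamma(q_2)\ge k/9$.*

**Proof:** Let $\Gamma=\Gamma(q_1)+\Gamma(q_2)$. On the complex disc $|t|\le\tau$ we have $|q_1-q_2|\le2|A|e^\Gamma$. By the maximum principle applied to $(q_1-q_2)/t^k$, we have $|q_1-q_2|\le2^{1-k}|A|e^\Gamma$ for $|t|\le\tau/2$. So at each point of $[\tau/4,\tau/2]$ where $q_1q_2\le0$,
$$|q_1q_2|\le\tfrac14|q_1-q_2|^2\le4^{-k}A^2e^{2\Gamma}.\tag{A.1}$$

Let $z$ be uniform on $[1/4,1/2]$. We claim that, for every complex $w$,
$$E\ln^+\frac1{|1-wz|}\le5\ln(1+|w|).$$
If $|w|\le1$, this follows from $|1-wz|\ge1-|w|/2\ge1/(1+|w|)$. If $|w|>1$, then $|1-wz|\ge|z-\mathrm{Re}(1/w)|$. The expectation is then at most the mean of $\ln(1/|y|)$ over $[-1/8,1/8]$, which is $1+\ln8<5\ln2$.

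Sum this bound over the factors of $q_1q_2$ and apply Markov's inequality. We get $|q_1q_2|\ge A^2e^{-10\Gamma}$ on at least half of $[\tau/4,\tau/2]$. Some point satisfies both this inequality and (A.1). Hence $12\Gamma\ge k\ln4$, and so $\Gamma\ge k/9$. QED
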